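# A Short Convergence Proof for FIR Identification from Binary Outputs with Gaussian Input and Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mestrah, Oualla, Pouliquen and Pigeon state that their correlation algorithm for Finite Impulse Response (FIR) systems with binary output is asymptotically unbiased and mean-square convergent at rate $O(N^{-1})$. We give a short elementary proof for a stationary Gaussian $\rho$-mixing input and a stationary noise independent of it. Convergence needs no further condition. The rate follows for summable mixing coefficients, on the runs accepted by the algorithm's tests, and on all runs if the coefficients of the noise are summable too. Two counterexamples show that the printed hypotheses need correction: uncorrelated noise can cause a bias, and $\rho$-mixing alone does not give the rate. A complement shows that, for such an input, the rate on accepted runs holds for all systems and independent stationary noises exactly when the input spectrum is bounded.

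**Index Terms**—System Identification, Binary Measurements, FIR system, Mean-square convergence.

## I. INTRODUCTION

A binary sensor reports only whether a signal exceeds a threshold, and identification methods make up for the lost information in different ways. Periodic inputs are used in [2], a dither in [3], and a known noise distribution in [4]. The recent work [5] uses bounded independent inputs and a condition on the noise median.

The algorithm of Mestrah et al. [1] uses a Gaussian input. Its principle goes back to Bussgang [6], and Brillinger [7] applied it to identification. The closest error analysis outside [1] that we know is that of Plan, Vershynin and Yudovina [8, Proposition 1.1 and Remark 2.4]. It concerns independent standard Gaussian regressors, so no covariance matrix has to be estimated.

The proof of Theorem 1 in [1] perturbs a matrix inverse and then a normalization. Each step leaves a random denominator, which is assumed to be bounded below. The convergence rates of the sample correlations are then quoted from Masry [9].

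Our first contribution is a simpler proof. One identity and Pythagoras' theorem replace both perturbation steps. The inverse of the sample matrix never has to be bounded, so the assumption on its eigenvalues is not needed. The definition of the mixing coefficient replaces the appeal to [9].

Our second contribution is to determine the scope of the theorem, which is false as printed. We take the noise to be independent of the input, rather than uncorrelated with it. We then obtain convergence for every input allowed in [1]. We obtain the rate for every such input for which it holds over all systems and noises.

Section II states the problem. Section III contains the whole proof. Section IV, on which that proof does not depend, gives the counterexamples and the exact condition on the input. Section V concludes.

## II. PROBLEM STATEMENT

The system has parameter vector $\theta=(h_0,\dots,h_n)^T$, input $u_t$, noise $v_t$ and threshold $C$. Its measured output is

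$$s_t=\operatorname{sgn}(z_t+v_t-C),\qquad z_t=\sum_{j=0}^n h_ju_{t-j},\tag{1}$$

with $\operatorname{sgn}0=1$. The **objective** is to bound the error of the estimate of $\theta$ proposed in [1].

Write $R(k)=\mathbb E[u_tu_{t+k}]$, and let $\|\cdot\|$ be the Euclidean or Frobenius norm. The maximal correlation $\rho(k)$ is the smallest nonnegative constant such that

$$|\operatorname{cov}(A,B)|\le\rho(k)\sqrt{\operatorname{Var}A\,\operatorname{Var}B}\tag{2}$$

for all square-integrable functions $A$ of $\{u_t\}_{t\le0}$ and $B$ of $\{u_t\}_{t\ge k}$.

The assumptions are numbered as in [1].

- **A.1** The input is a stationary zero-mean Gaussian process, with $R(0)>0$.
- **A.2′** The noise is stationary and independent of the input.
- **A.3** The order $n$ is known.
- **A.4** The norm $\|\theta\|$ is known and nonzero.
- **A.6** The input is $\rho$-mixing: $\rho(k)\to0$.

*Remark 1:* Assumption A.2 of [1] asks only for a stationary zero-mean noise uncorrelated with the input. However, equation (8) of [1] treats uncorrelated variables as independent. This is justified when input and noise are jointly Gaussian, and in that case A.2 implies A.2′. Section IV-A shows that A.2 alone is insufficient.

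## III. IDENTIFICATION ALGORITHM

### A. Principle

For $0\le i,j\le n$, put $M_{ij}=R(i-j)$ and

$$\hat M_{ij}=\frac1N\sum_{t=1}^Nu_tu_{t+|i-j|},\qquad \hat p_i=\frac1N\sum_{t=1}^Nu_ts_{t+i}.\tag{3}$$

The estimate $\hat\theta$ of [1, (14)–(17)] is given by

$$\hat\beta=\hat M^{-1}\hat p,\qquad \hat\alpha=\|\hat\beta\|/\|\theta\|,\qquad \hat\theta=\hat\beta/\hat\alpha.\tag{4}$$

*Remark 2:* Any finite set of input samples has an invertible covariance matrix. Otherwise every sample would be a linear function of earlier ones, giving $\rho\equiv1$. In particular $M$ is invertible, and the samples have a joint density. Now $\det\hat M$ and the finitely many sums $\sum_t\pm u_t$ are nonzero polynomials in the samples. Hence (4) is defined almost surely.

### B. Geometric interpretation

We use only two properties of the estimate: $\hat p=\hat\alpha\hat M\hat\theta$ with $\hat\alpha>0$, and $\|\hat\theta\|=\|\theta\|$. For any $\alpha>0$, the first gives

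$$M(\hat\alpha\hat\theta-\alpha\theta)=\hat\alpha(M-\hat M)\hat\theta+(\hat p-\alpha M\theta).\tag{5}$$

By the second, $\hat\theta-\theta$ and $\hat\theta+\theta$ are the diagonals of a rhombus, so they are orthogonal. Therefore

$$\|\hat\alpha\hat\theta-\alpha\theta\|=\Big\|\frac{\hat\alpha+\alpha}2(\hat\theta-\theta)+\frac{\hat\alpha-\alpha}2(\hat\theta+\theta)\Big\|\ge\frac{\hat\alpha+\alpha}2\|\hat\theta-\theta\|,\tag{6}$$

which is the Dunkl–Williams inequality [10]. Combining (5) and (6), and using $\hat\alpha/(\hat\alpha+\alpha)\le1$, we get

$$\|\hat\theta-\theta\|\le2\|M^{-1}\|\left(\|\theta\|\,\|\hat M-M\|+\frac{\|\hat p-\alpha M\theta\|}{\hat\alpha+\alpha}\right).\tag{7}$$

### C. Analysis

In [1] the algorithm is run only if two tests succeed: $\lambda_{\min}(\hat M)\ge a$ (Assumption A.5 there) and $\|\hat\beta\|\ge b$. The user chooses $a,b>0$. Let $G_N$ be the event that both succeed. It is never sure, because all the input samples can be small. We therefore write the rate claimed in [1, (26)] as

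$$\limsup_{N\to\infty}N\,\mathbb E\big[\|\hat\theta-\theta\|^2\,\mathbf 1_{G_N}\big]<\infty.\tag{8}$$

Define

$$\varepsilon_N=\frac1N\Big(1+\sum_{k=1}^N\rho(k)\Big),\tag{9}$$

which tends to $0$ under A.6. Define $\varepsilon_N^v$ in the same way from the maximal correlations of the noise. The letter $K$ denotes constants that do not depend on $N$.

**Theorem 1:** *Under A.1, A.2′, A.3, A.4 and A.6:*

*(a) $\hat\theta$ is mean-square convergent to $\theta$ and asymptotically unbiased.*

*(b) For each $b>0$, $\ \mathbb E\big[\|\hat\theta-\theta\|^2\mathbf 1_{\{\|\hat\beta\|\ge b\}}\big]\le K(1+b^{-2})\,\varepsilon_N$.*

*(c) $\mathbb E\|\hat\theta-\theta\|^2\le K(\varepsilon_N+\varepsilon_N^v)$.*

*In particular, (8) holds if $\sum_k\rho(k)<\infty$. It holds without the indicator if the maximal correlations of the noise are also summable.*

**Proof 1:** Fix the noise path, and write $\mathbb E_v$ for the conditional expectation. By A.2′ the law of the input is unchanged. We compute the means in (3), bound the variances, and apply (7). The constants do not depend on the path.

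• *Means.* Let $\sigma^2=\theta^TM\theta>0$, and let $\varphi_\sigma$ be the Gaussian density of $z_t$. The function

$$g(c)=\sigma^{-2}\,\mathbb E[z_0\operatorname{sgn}(z_0+c-C)]=2\varphi_\sigma(C-c)$$

is positive and bounded. The zero-mean variable $u_t-\sigma^{-2}(M\theta)_i\,z_{t+i}$ is uncorrelated and jointly Gaussian with $z_{t+i}$, hence independent of it. This gives Bussgang's relation

$$\mathbb E_v[u_ts_{t+i}]=g(v_{t+i})\,(M\theta)_i.\tag{10}$$

Choose $\alpha=\frac1N\sum_{t=1}^Ng(v_t)$. Shifting this sum by $i\le n$ changes at most $n$ terms, so $\|\mathbb E_v\hat p-\alpha M\theta\|\le K/N$. Also $\mathbb E_v\hat M=M$.

• *Variances.* Each entry in (3) is an average of terms $\xi_t$ that depend only on $u_{t-n},\dots,u_{t+n}$. Their variances are at most $V=\max(\mathbb Eu_0^2,\mathbb Eu_0^4)$. The covariance of $\xi_t$ and $\xi_l$ is thus at most $V$, and by (2) it is at most $V\rho(|t-l|-2n)$ when $|t-l|>2n$. Summing,

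$$\operatorname{Var}_v\Big(\frac1N\sum_{t=1}^N\xi_t\Big)\le\frac VN\Big(4n+1+2\sum_{k=1}^N\rho(k)\Big).\tag{11}$$

Together with the means, this yields

$$\mathbb E_v\|\hat M-M\|^2+\mathbb E_v\|\hat p-\alpha M\theta\|^2\le K\varepsilon_N.\tag{12}$$

• *Conclusion.* Square (7), use (12), and average over the noise. For every $\delta>0$,

$$\mathbb E\big[\|\hat\theta-\theta\|^2\mathbf 1_{\{\hat\alpha+\alpha\ge\delta\}}\big]\le K(1+\delta^{-2})\,\varepsilon_N.\tag{13}$$

Taking $\delta=b/\|\theta\|$ proves (b).

Since $\|\hat\theta-\theta\|\le2\|\theta\|$, removing the indicator in (13) costs at most $4\|\theta\|^2\,\mathbb P(\alpha<\delta)$. If $\alpha<\delta$, more than half of the $g(v_t)$ are below $2\delta$. By Markov's inequality, $\mathbb P(\alpha<\delta)\le2\,\mathbb P(g(v_0)<2\delta)$. Letting $N\to\infty$ and then $\delta\to0$ gives mean-square convergence, and hence $\mathbb E\hat\theta\to\theta$. This proves (a).

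Finally, take $\delta=\frac12\mathbb Eg(v_0)$. Chebyshev's inequality and (11), applied to the noise, give $\mathbb P(\alpha<\delta)\le\delta^{-2}\operatorname{Var}\alpha\le K\varepsilon_N^v$. This proves (c). ■

*Remark 3:* No case covered by the argument of [1] is lost. That argument rests on $\mathbb E\hat p=\alpha M\theta$ for a constant $\alpha>0$, and on mean-square errors $O(N^{-1})$ for $\hat M$ and $\hat p$ (equations (11), (41) and (43) there). Whenever these hold, even for dependent noise, squaring (7) gives the rate without either test.

## IV. EXAMPLES AND SHARPNESS

This section shows why the hypotheses of [1] had to be changed. For a standard Gaussian variable $U$, put $Q(c)=\mathbb E\operatorname{sgn}(U+c)$. The function $Q$ is odd, increasing, and strictly concave on $[0,\infty)$.

### A. First example: influence of the noise

Let the $u_t$ be independent standard Gaussian variables, and take $\theta=(1,0)^T$ and $C=0$. Put $\chi(x)=1$ for $|x|\le\tau$ and $\chi(x)=-1$ otherwise, where $\tau>0$ is chosen so that $\mathbb E[\chi(U)U^2]=0$.

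The noise $v_t=\chi(u_{t-1})u_{t-1}$ is white, Gaussian, and uncorrelated with every input sample. However, $Q(x)/x$ decreases strictly in $|x|$, so

$$\mathbb E[u_ts_{t+1}]=\mathbb E[\chi(U)UQ(U)]=\mathbb E\Big[\chi(U)U^2\Big(\frac{Q(U)}U-\frac{Q(\tau)}\tau\Big)\Big]>0.$$

By the ergodic theorem, almost surely $\hat M\to I$ and $\hat p\to p$, where $p$ has a positive second component. For small $a,b$ the tests eventually succeed, and $\hat\theta\to p/\|p\|\ne\theta$. All three conclusions of the printed theorem fail.

### B. Exact condition on the input

Two classical results are used from here on.

- **F.1** (Wiener chaos [11, Chapters 2 and 4].) Let $H$ be the closed linear span of the input. The zero-mean square-integrable functions of the input embed linearly and isometrically in $\bigoplus_{k\ge1}H^{\otimes k}$. The first component is the projection on $H$. Functions of a closed subspace $H'$ are sent into $\bigoplus_{k\ge1}H'^{\otimes k}$.
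- **F.2** ([12], [13].) Under A.1, Assumption A.6 holds if and only if the input has a spectral density $f=|P|^2\exp(\psi_1+\tilde\psi_2)$. Here $P$ is a trigonometric polynomial, $\psi_1,\psi_2$ are real and continuous on the circle, and the tilde denotes the conjugate function. Every function of this form is square integrable [14, Chapter VII], so $\sum_kR(k)^2<\infty$.

We normalize $f$ so that its Fourier coefficients are the $R(k)$.

**Theorem 2:** *Let the input satisfy A.1 and A.6.*

*(a) If $f$ is essentially bounded, Theorem 1 holds with $1/N$ in place of $\varepsilon_N$. Thus (8) holds under A.2′, A.3 and A.4.*

*(b) Otherwise (8) fails for some system of order $1$, some $a,b>0$, and some bounded zero-mean noise satisfying A.2′.*

**Proof 2:** Let $H_t$ be the span of $u_{t-n},\dots,u_{t+n}$. Sums over $t$ run from $1$ to $N$.

• *Bounded spectrum.* For $\xi_t=\sum_{|j|\le n}c_{tj}u_{t+j}\in H_t$, the Cauchy–Schwarz inequality and Remark 2 give

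$$\Big\|\sum_t\xi_t\Big\|_{L^2}^2\le(2n+1)\|f\|_\infty\sum_{t,j}c_{tj}^2\le K\sum_t\|\xi_t\|_{L^2}^2.\tag{14}$$

The inequality between the outer terms extends to $\xi_t\in H_t\otimes W$, for any Hilbert space $W$, by expanding in an orthonormal basis of $W$. Take $W=\bigoplus_{k\ge0}H^{\otimes k}$. By F.1, it then holds for all zero-mean square-integrable functions $\xi_t$ of $H_t$. (This is a linearized form of [15, Theorem 1(i)].) Using it in place of (11) for the input proves (a).

• *A lower bound.* Rescale so that $R(0)=1$, and put $r=R(1)$. Take $\theta=(1,0)^T$, $a=(1-|r|)/2$ and $b=1/2$. The variable $w_t=u_{t-1}-ru_t$ is independent of $u_t$.

Consider any sequence of sample sizes $N\to\infty$. For each, fix a deterministic noise path such that $m_t=\mathbb Es_t=Q(v_t-C)$ lies in $[-\frac12,\frac12]$. We claim that

$$D_N:=\frac1N\mathbb E\Big(\sum_tm_tw_t\Big)^2\to\infty\quad\Longrightarrow\quad N\,\mathbb E\big[\|\hat\theta-\theta\|^2\mathbf 1_{G_N}\big]\to\infty.\tag{15}$$

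For these paths $0.6<\alpha<0.8$. By (12), $\hat M\to M$ and $\hat\beta-\alpha\theta\to0$ in probability. Hence $\mathbb P(G_N\cap\{\hat\alpha\le1\})\to1$.

The row vector $\ell=(-r,1)$ satisfies $\ell M\theta=0$. From (5) and (3),

$$\hat\alpha\,\ell M(\hat\theta-\theta)=\ell\hat p+\hat\alpha\,\ell(M-\hat M)\hat\theta,\tag{16}$$

$$N\ell\hat p=\sum_tm_tw_t+\sum_tw_t(s_t-m_t)+u_Ns_{N+1}-u_0s_1.\tag{17}$$

Let $\xi_t$ be $w_t(s_t-m_t)$, or $u_tu_{t+i}-R(i)$ with $i\in\{0,1\}$. In each case $\xi_t$ is a zero-mean function of $H_t$ orthogonal to $H_t$, so only components with $k\ge2$ occur in F.1.

If $\kappa\le1$ is the cosine of the smallest angle between $H_t$ and $H_l$, the cosine for their $k$th tensor powers is $\kappa^k$. As in [16, Lemma 1], it follows that

$$|\mathbb E\xi_t\xi_l|\le K\kappa^2\le K\max_{|j|\le2}R(t-l+j)^2.$$

By F.2, $\mathbb E(\sum_t\xi_t)^2\le KN$. So $\sqrt N$ times the right side of (16) equals $N^{-1/2}\sum_tm_tw_t$ plus terms bounded in probability. This leading term is Gaussian with variance $D_N\to\infty$. Hence $\sqrt N\|\hat\theta-\theta\|\to\infty$ in probability, which proves (15).

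• *Unbounded spectrum.* The spectral density of $w_t$ is $f_w=|e^{-\mathrm i\omega}-r|^2f\ge(1-|r|)^2f$. Its Fejér means

$$F_N(\omega)=\frac1N\mathbb E\Big|\sum_te^{\mathrm i\omega t}w_t\Big|^2$$

converge to $f_w$ almost everywhere. So there are $\omega_j$ and $N_j\to\infty$ with $F_{N_j}(\omega_j)\to\infty$.

Take $C=0$ and $v_t^{(j)}=Q^{-1}\big(\frac12\cos(\omega_jt+\phi)\big)$, with $\phi$ uniform on the circle and independent of the input. The values of $D_{N_j}$ at $\phi$ and at $\phi+\pi/2$ add up to $F_{N_j}(\omega_j)/4$. Thus $D_{N_j}\ge F_{N_j}(\omega_j)/8$ for at least half of the phases.

Since (15) applies to every sequence of such phases, the divergence is uniform over them. Hence $N_j\,\mathbb E[\|\hat\theta-\theta\|^2\mathbf 1_{G_{N_j}}]$, computed with the noise $v^{(j)}$, tends to infinity. Passing to a subsequence, we may assume that it exceeds $4^j$.

Now choose $j\ge1$ independently with probability $2^{-j}$, and use the noise $v^{(j)}$. The resulting noise is bounded, stationary and zero-mean. At $N=N_j$ the quantity in (8) exceeds $2^j$, which proves (b). ■

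### C. Second example: failure of the rate without noise

Inputs covered by Theorem 2(b) exist. A classical type of example (see [17, Chapter V]) is

$$f(\omega)=c\exp\sum_{k\ge2}\frac{\cos k\omega}{k\log k},$$

with $c$ chosen so that $R(0)=1$. The corresponding sine series converges uniformly, because its coefficients decrease and are $o(1/k)$ [14, Chapter V]. By F.2, the Gaussian input with density $f$ satisfies A.6.

As $\omega\to0$, the terms with $k\le1/|\omega|$ have a sum tending to infinity. The sum of the remaining terms stays bounded, by Abel summation. Hence $f_w(\omega)\to\infty$, and so $F_N(0)\to\infty$.

Take $\theta=(1,0)^T$, $v_t=0$ and $C=-Q^{-1}(1/2)$. Then $m_t=1/2$ and $D_N=F_N(0)/4\to\infty$. By (15), the rate (8) fails even though there is no noise.

## V. CONCLUSION

For a Gaussian $\rho$-mixing input and independent stationary noise, the convergence of the algorithm of [1] follows from inequality (7), Bussgang's relation and a sum of covariances. With summable mixing coefficients, the same proof gives the rate $O(N^{-1})$ on accepted runs, and on all runs if the coefficients of the noise are summable too. The hypotheses printed in [1] are not sufficient. Once the noise is independent, a bounded input spectrum is exactly what is needed for the rate on accepted runs to hold for all systems and noises.
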